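# A Bounded Neighborhood Suffices for Near-Optimal Detection of Memoryless Sensor Faults on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensors are checked against their neighbors, the evidence about one sensor depends on the health of the others, so optimal fault detection is a network-wide problem. We prove that a bounded neighborhood is nevertheless enough. We assume independent exponential lifetimes with a common rate, Gaussian link scores observed in continuous time, and an arbitrary finite bound $C$ on each sensor's total signal-to-noise ratio per mean lifetime. At each fixed time, the influence of distant data on a sensor's posterior decays exponentially with distance. A rule that uses $(C/(\alpha\varepsilon))^{O(1)}$ hops has false alarm probability at most $\alpha$ and mean delay within $\varepsilon$ of the best centralized rule. The radius does not depend on the size, degrees or shape of the graph, and links may be weak or strong. The proof rests on a conservation law: shifting time has the same effect as deleting sensors at random.

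## 1. Introduction

A network of sensors is switched on, and its members fail one after another. A failed sensor still produces believable readings, but they are no longer correlated with those of its neighbors. Each link of the network therefore carries a score whose distribution changes when the first of its two endpoints fails. Every sensor must announce its own failure quickly, with a small probability of false alarm. This model is due to Rajagopal, Nguyen, Ergen and Varaiya [1].

The difficulty is confusion. A change on the link between $u$ and $v$ can be blamed on either sensor. Clearing $v$ requires the other links of $v$, whose meaning depends on sensors still farther away. Consider the freeway system that motivates [1], which has 25,000 sensors, some 40 percent of them faulty. Could a center that sees all the scores diagnose a sensor much better than any rule confined to its vicinity?

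We show that it could not, under the three assumptions of Section 3: lifetimes are independent and exponential with a common rate, scores are Gaussian, and the total link strength at each sensor is at most some number $C$. The conclusion holds on every graph and for every $C$. By contrast, the static version of the same inference problem has a threshold below which all local algorithms fail [11].

The paper is organized as follows. Section 2 discusses earlier work, and Section 3 gives the model and the performance metrics. Section 4 states the guarantees. Section 5 constructs the local rule and treats scores computed in short blocks on graphs of bounded degree. Section 6 bounds the benefit of higher sensor density. The main technical proof is in Appendix A.

## 2. Related Work

The Bayesian theory of a single change point is classical [5], [6]. For interacting change points, [1] proposes a procedure in which a sensor sends one bit when it declares itself failed. In [2] this procedure is analyzed for two sensors as $\alpha\to0$, and shown to be optimal in a suitable class under conditions on the link strengths.

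The closest work is that of Amini and Nguyen [3]. For a fixed network with geometric priors and bounded log-likelihood ratios, they find the optimal delay to first order as $\alpha\to0$. For an individual sensor, the shared links do not appear in that limit, although their simulations show that these links help at moderate $\alpha$. They compute the posterior by message passing, exactly on trees, and [4] gives a faster approximation. These results do not bound the cost of locality at a fixed $\alpha$ uniformly over networks.

A second line of work asks when posterior distributions are local. Decay of correlations is known for filters under strong mixing assumptions [7], and for certain codes at sufficiently high or low noise [9]. Rebeschini and van Handel [8] show that conditioning can create a phase transition even when the hidden variables are independent. Their positive results use translation invariance or monotonicity. El Alaoui and Montanari [10] prove locality on amenable graphs, on average over vertices and for almost every amount of revealed side information. They also show that it can fail on random regular graphs. Yu and Polyanskiy [12] prove uniqueness of the belief propagation fixed point for the symmetric binary model on trees. Finally, if all failures occur at once, finding the working sensors is the hidden set problem, for which Deshpande and Montanari [11] locate the threshold of local algorithms on locally tree-like regular graphs.

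Our theorems need no side information, no geometric assumption and no smallness condition. Several tools in the proof are standard: removing one vertex as in the cavity method, exponential weights in the style of Combes and Thomas [13], differentiating an estimation error in the signal-to-noise ratio [14], and the Gaussian logarithmic Sobolev inequality [15]. The new ingredient is the conservation law in Lemmas A.3 and A.4.

## 3. Problem statement

### 3.1. Set-up and underlying assumptions

The fault graph $G=(V,E)$ is finite and known. A link $e$ is a set of two sensors, or of one sensor (a self loop). Parallel links are allowed. We make three assumptions.

* **Memoryless failures.** The failure times $\lambda_v$ are independent and exponential with a common mean, which is our unit of time. In particular, all sensors work at time $0$.
* **Gaussian scores.** Put $\lambda_e=\min_{v\in e}\lambda_v$. The accumulated score of link $e$ is
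$$Y_e(s)=\mu_e\,(s\wedge\lambda_e)+W_e(s),\tag{1}$$
where $\mu_e\ge0$ is known and the $W_e$ are standard Brownian motions, independent of each other and of the failure times.
* **Bounded total strength.** With $c_e=\mu_e^2$, there is a number $C\ge2$ such that
$$\sum_{e\ni v}c_e\le C\qquad\text{for every }v.\tag{2}$$

Equation (1) is the continuous-time form of the Gaussian model of [1], with equal variances before and after a fault. Condition (2) allows a few strong links, arbitrarily many weak links, or any mixture. A fault affects a sensor's measurements but not its ability to relay messages.

### 3.2. Performance metrics

Fix a sensor $u$. Let $V_k$ be the set of sensors within $k$ hops of $u$, and let $G_k$ be the network of links contained in $V_k$. Write $\mathcal F_t$ for the information in all scores up to time $t$, and $\mathcal F^k_t$ for that in the scores of $G_k$.

*Definition 1 (Rules).* A *centralized rule* is a stopping time of $(\mathcal F_t)$. A *$k$-local rule* is a stopping time of $(\mathcal F^k_t)$. Both may use independent randomization.

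*Definition 2 (False alarm and delay).* For a rule $\nu$,
$$\mathrm{PFA}(\nu)=\mathbb P(\nu<\lambda_u),\qquad D(\nu)=\mathbb E(\nu-\lambda_u)^+ .$$
The infimum of $D$ subject to $\mathrm{PFA}\le\alpha$ is denoted $D_k(\alpha)$ for $k$-local rules and $D_\infty(\alpha)$ for centralized rules.

The conditional delay $\mathbb E[\nu-\lambda_u\mid\nu\ge\lambda_u]$ used in [1] equals $D/(1-\mathrm{PFA})$.

Throughout, $A$ denotes a sufficiently large absolute constant, and $\lesssim$ hides an absolute constant.

## 4. Local Online Detection

All statements in this section hold for every network satisfying Section 3.1 and every sensor $u$.

### 4.1. Background

The argument starts from a symmetry. Suppose we wait a short time and are then told which sensors have failed. What remains is a fresh copy of the original problem, with a few sensors deleted at random. The short wait changes the detection risk very little, so the random deletion changes it very little too. Hence the marginal values of all the other sensors have a bounded sum, however large the network is.

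Appendix A proves a local form of this statement. It constructs a flow that leaves $u$ and is partly absorbed at every link and every other sensor. The flow through a sensor is bounded by a multiple of the amount absorbed there and on its links. Such a flow must decay exponentially.

### 4.2. Locality of the posterior

**Theorem 4.1.** Let $t>0$, $k\ge1$ and $S=C\max(t,1)$. For every measurable $f:[0,\infty)\to[-1,1]$,
$$\mathbb E\Big(\mathbb E[f(\lambda_u)\mid\mathcal F_t]-\mathbb E[f(\lambda_u)\mid\mathcal F^k_t]\Big)^2\le AS^5\exp\Big(-\frac{k}{AS^2}\Big).$$
The bound remains valid if $\mathcal F_t$ is enlarged by the exact failure times of all sensors outside $V_k$.

Thus the correlation length is $O(S^2)$ on every graph. No finite link strength produces long-range dependence at a finite time.

### 4.3. Performance analysis

Theorem 4.1 does not by itself settle the sequential problem. An optimal rule also weighs how informative its neighbors will be in the future, so it need not be a threshold on the posterior of $\lambda_u$. The next theorem covers all rules.

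**Theorem 4.2.** Let $\alpha,\varepsilon\in(0,\frac12]$ and $k\ge(C/(\alpha\varepsilon))^A$. For every centralized rule $\nu$ with $\mathrm{PFA}(\nu)\le\alpha$, there is a $k$-local rule $\nu'$ with
$$\mathrm{PFA}(\nu')\le\min\{\alpha,\ \mathrm{PFA}(\nu)+\varepsilon\},\qquad D(\nu')\le D(\nu)+\varepsilon .$$
In particular, $D_k(\alpha)\le D_\infty(\alpha)+\varepsilon$.

If a relative error is also allowed, one radius serves all false alarm levels.

**Corollary 4.3.** For each $C$ and $\varepsilon\in(0,\frac12]$ there is a $k$, depending only on $C$ and $\varepsilon$, such that
$$D_k(\alpha)\le(1+\varepsilon)D_\infty(\alpha)+\varepsilon\qquad\text{for all }\alpha\in(0,\tfrac12].$$

Theorem 4.2 is proved in Section 5.1, and Corollary 4.3 in Appendix B.

### 4.4. General decision problems

Both theorems follow from one estimate. Fix $T\ge1$ and times $0=t_0<t_1<\dots<t_n\le T$, and put $S=CT$. A *decision* is a square-integrable vector $x=(x_1,\dots,x_n)$ in which $x_j$ is $\mathcal F_{t_j}$-measurable. Its loss is
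$$\ell(x)=\Phi(x)-f(\lambda_u)\cdot x .$$
Here $f$ is measurable with Euclidean norm $|f|\le B$. The function $\Phi:\mathbb R^n\to\mathbb R$ is smooth, each of its derivatives of order at least two is bounded, and
$$I\preceq\nabla^2\Phi\preceq\chi I .$$
Let $R(G)$ be the least expected loss in the network $G$.

Define $G_k^+$ by adding self loops to $G_k$: for each link $e=\{v,w\}$ with $v\in V_k$ and $w\notin V_k$, add a loop of strength $c_e$ at $v$. This network also satisfies (2).

An observer of $G_k^+$ can simulate $G$ online. She draws the failure times and scores outside $V_k$ herself. For a crossing link $\{v,w\}$, she copies the increments of the corresponding loop until $\lambda_w$ and uses fresh noise afterwards. Randomization does not reduce a convex loss, so
$$R(G_k^+)\le R(G)\le R(G_k).\tag{3}$$
This remains true if the observer of $G$ is told the failure times outside $V_k$.

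**Theorem 4.4.** For $k\ge1$,
$$R(G_k)-R(G_k^+)\le A\chi^5S^5B^2\exp\Big(-\frac{k}{A\chi^2S^2}\Big).$$

*Proof of Theorem 4.1.* Take $n=1$, $t_1=t$, $T=\max(t,1)$ and $\Phi(x)=x^2/2$. The optimal decision is the conditional mean of $f(\lambda_u)$, so the quantity to be bounded is $2(R(G_k)-R(G))$. Apply (3) and Theorem 4.4. ∎

## 5. Algorithm Construction

### 5.1. The local stopping rule

We prove Theorem 4.2 by writing the stopping problem as a penalized decision problem. Assume $D(\nu)<\infty$, and set
$$\delta=\frac{\alpha\varepsilon}{12\log(2/\alpha)},\qquad n=\Big\lceil\frac{\log(1/\delta)}{\delta}\Big\rceil,\qquad t_j=j\delta,\qquad T=n\delta .$$
For $\beta\in[0,1]$, let $r_\beta=\beta\,\mathrm{PFA}+(1-\beta)D$.

*Discretization.* Postpone $\nu$ to the next grid time and cap it at $T$. This raises $D$ by at most $\delta$ and PFA by at most $\mathrm e^{-T}\le\delta$.

A randomized rule on the grid corresponds to a decision $x$ with values in the probability simplex $K\subset\mathbb R^n$, where $x_j$ is the probability of stopping at $t_j$ given the scores. Its risk is $\mathbb E[g(\lambda_u)\cdot x]$, with
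$$g_j(y)=\beta\,\mathbf 1\{t_j<y\}+(1-\beta)(t_j-y)^+\in[0,T].$$

*Penalization.* For $x\in\mathbb R^n$, let $\hat x\in K$ be the vector whose $j$th partial sum is $\min(1,\sum_{i\le j}x_i^+)$ for $j<n$. The map $x\mapsto\hat x$ is nonanticipating, fixes $K$, and is $2n$-Lipschitz. Hence $|\hat x-x|\le3n\operatorname{dist}(x,K)$.

Put $f=-g/\delta$, $B=\sqrt n\,T/\delta$, $\chi=1+9n^3T^2/\delta^2$ and
$$\Phi_0(x)=\tfrac12|x|^2+\tfrac12(\chi-1)\operatorname{dist}(x,K)^2 .$$
Let $\Phi$ be the convolution of $\Phi_0$ with a Gaussian narrow enough that $0\le\Phi-\Phi_0\le\frac12$. Then $\Phi$ meets the conditions of Section 4.4. For $x\in K$ we have $\delta\ell(x)\le g\cdot x+\delta$. For arbitrary $x$, with $z=\operatorname{dist}(x,K)$,
$$\delta\ell(x)\ge g\cdot\hat x-3n^{3/2}Tz+\tfrac12\delta(\chi-1)z^2\ge g\cdot\hat x-\tfrac12\delta .$$

*Localization.* The numbers $\chi$, $S$ and $B$ are at most a fixed power of $C/(\alpha\varepsilon)$. For the stated $k$, Theorem 4.4 therefore gives $R(G_k)-R(G_k^+)\le\frac12$. Let $x$ be the optimal decision in $G_k$, and let $\nu_\beta$ be the $k$-local rule defined by $\hat x$. Since $\nu$ can be simulated in $G_k^+$,
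$$r_\beta(\nu_\beta)\le\delta R(G_k)+\tfrac12\delta\le\delta R(G_k^+)+\delta\le r_\beta(\nu)+3\delta.\tag{4}$$

*The false alarm constraint.* Consider the points of $\mathbb R^2$ that dominate $(\mathrm{PFA},D)$ of some $k$-local rule. They form a convex set that is closed upwards. It contains $(\mathrm{PFA}(\nu)+4\delta,\ D(\nu)+4\delta)$, since otherwise a separating line would contradict (4) for some $\beta$.

Take a rule dominated by that point. With probability $8\delta/\alpha$, replace it by the constant time $\log(2/\alpha)$, whose PFA is $\alpha/2$. The resulting rule $\nu'$ satisfies
$$\mathrm{PFA}(\nu')\le\min\{\alpha,\mathrm{PFA}(\nu)+8\delta\},\qquad D(\nu')\le D(\nu)+4\delta+\frac{8\delta}{\alpha}\log\frac2\alpha .$$
The choice of $\delta$ gives Theorem 4.2. ∎

### 5.2. Block scores and finite storage

In [1], scores are computed once per block. With block length $\tau$, sensor $v$ fails in block $\lceil\lambda_v/\tau\rceil$, which is geometric. The $i$th score of link $e$ is $N(\mu_e\tau,\tau)$ for $i<\lceil\lambda_e/\tau\rceil$ and $N(0,\tau)$ afterwards, independently given the failure times. Rules stop at multiples of $\tau$, and delay is counted from $\tau\lceil\lambda_u/\tau\rceil$.

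**Corollary 5.1.** Suppose in addition that each sensor has at most $\Delta$ links. There is $\tau_0=\tau_0(C,\Delta,\alpha,\varepsilon)>0$ such that Theorem 4.2 holds in the block model for all $\tau\le\tau_0$. The number of scores used by the local rule is bounded independently of the network size.

*Proof.* Take the least integer $k$ allowed in Theorem 4.2. The simulation of $G$ from $G_k^+$ also works for blocks.

Interpolating block scores by Brownian bridges gives (1) with each $\lambda_e$ rounded down to a multiple of $\tau$. Given the failure times, this rounding changes the law of the paths on $G_k^+$ by Kullback–Leibler divergence at most $C\tau|V_k|/2$. Since $|V_k|\le(\Delta+1)^k$, the joint laws of failure times and paths are within total variation distance $\omega=(C\tau(\Delta+1)^k)^{1/2}$.

Transfer the capped centralized rule to the continuous model on $G_k^+$ and apply (4). Then run $\nu_\beta$ on the interpolated block scores, postponing its alarm to the end of the current block. The error $3\delta$ in (4) becomes $3\delta+O(T\omega+\tau)$, which is less than $4\delta$ for small $\tau$. The rest of the proof is unchanged. Only the first $\lceil T/\tau\rceil$ blocks of $G_k$ are used. ∎

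## 6. Delay and density tradeoff

A mean-field calculation in [1], which treats the neighbors as never failing, suggests that delay falls like the inverse of the sensor density. The symmetry of Section 4.1 shows that the optimal Bayes risk cannot fall faster.

**Proposition 6.1.** Let $0<p\le1$. Keep $u$, keep each other sensor independently with probability $p$, and keep the links among these sensors. The detector knows which sensors were kept. For every centralized rule $\nu$ on $G$, there is a centralized rule $\nu'$ on the thinned network such that, averaging over the thinning,
$$\mathrm{PFA}(\nu')\le\mathrm{PFA}(\nu)/p,\qquad D(\nu')\le D(\nu)/p .$$

*Proof.* Put $s=\log(1/p)$ and condition $G$ on $\lambda_u>s$. The sensors working at time $s$ have the law of the thinned network, and their residual lifetimes are again independent exponentials. Given this set, the scores before time $s$ are independent of the future and can be simulated. So can the later increments on links that have already changed.

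The thinned network can therefore implement $\nu'=(\nu-s)^+$. Its two metrics are those of $\nu$ conditioned on the event $\{\lambda_u>s\}$, which has probability $p$. ∎

## 7. Discussion and Conclusions

Under the assumptions of Section 3.1, confusion between faults has a finite range at each time, on every graph and at every link strength. A bounded neighborhood therefore recovers the centralized tradeoff between delay and false alarm to any prescribed accuracy.

The results concern the data a sensor needs. They do not give a fast method for solving the decision problem inside a large neighborhood, and we have not optimized the exponents. We do not know whether the radius can be made independent of $C$, or logarithmic in $1/\varepsilon$ in Theorem 4.2. Non-Gaussian scores, dependent link noise and repaired sensors are not covered.

## Appendix A. Proof of Theorem 4.4

Sections A.1–A.3 concern any finite network satisfying (2). Write
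$$\sigma_v(s)=\mathbf 1\{\lambda_v>s\},\qquad\sigma_e(s)=\mathbf 1\{\lambda_e>s\}.$$
For $v\in e$, let $\sigma_{e\setminus v}$ be the indicator for the other endpoint, taken to be $1$ for a loop.

### A.1. The optimal decision

Call a function of the score paths on $[0,T]$ *regular* if it is Fréchet smooth in the supremum norm, and it and each of its derivatives are bounded. Its first derivative consists of one signed measure on $(0,T]$ per link. Let $\partial_{e,s}g$ be the mass that the measure for $e$ gives to $(s,T]$. This is the Malliavin derivative. With the noise held fixed, a regular $g(Y)$ is Lipschitz in $\lambda_e$, with right derivative
$$\mu_e\,\partial_{e,\lambda_e}g.\tag{5}$$

Suppose $g(\lambda,\cdot)$ is regular, uniformly in $\lambda$. By Bayes' formula, the value of $\mathbb E[g\mid\mathcal F_t]$ at a path $y$ is
$$\frac{\mathbb E\big[g\big(\lambda,\ y(\cdot\wedge t)+Y-Y(\cdot\wedge t)\big)\,\Lambda(\lambda,y)\big]}{\mathbb E\,\Lambda(\lambda,y)},\qquad\log\Lambda=\sum_e\Big(\mu_ey_e(t\wedge\lambda_e)-\frac{c_e}2(t\wedge\lambda_e)\Big).$$
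The function $\log\Lambda$ is affine in $y$, with slope bounded uniformly in $\lambda$. So conditioning preserves regularity, and for $s<t$,
$$\partial_{e,s}\mathbb E[g\mid\mathcal F_t]=\mathbb E[\partial_{e,s}g\mid\mathcal F_t]+\mu_e\operatorname{Cov}(g,\sigma_e(s)\mid\mathcal F_t).\tag{6}$$

The optimal decision $x$ is regular. To see this, use the dynamic program
$$\Psi_n(z)=\mathbb E[\ell(z)\mid\mathcal F_{t_n}],\qquad\Psi_{j-1}(z_1,\dots,z_{j-1})=\mathbb E\big[\min_{z_j}\Psi_j\bigm|\mathcal F_{t_{j-1}}\big].$$
Inductively, $\Psi_j$ is $1$-strongly convex in $z$ and smooth in $(z,y)$, and it and its derivatives are bounded for bounded $z$. Its minimizer in $z_j$ is bounded in absolute value by $|\partial\Psi_j/\partial z_j|$ at $z_j=0$. By the implicit function theorem, the minimizer is smooth with the same kind of bounds. This closes the induction. These bounds depend on the network and serve only to justify the calculus.

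Put
$$h=f(\lambda_u)-\nabla\Phi(x),\qquad H=\nabla^2\Phi(x).$$
Optimality gives
$$\mathbb E[h_j\mid\mathcal F_{t_j}]=0\qquad(1\le j\le n).\tag{7}$$
By continuity, (7) holds at every path.

For a sensor $v$, let $x^v$ be the optimal decision among those that ignore the links at $v$. We measure the influence of sensors and links by
$$U_v=\mathbb E|x-x^v|^2,\qquad J_e=\mathbb E\int_0^T|\partial_{e,s}x|^2ds,\qquad J_v=\sum_{e\ni v}J_e .$$

### A.2. Removing one sensor

Fix $v$ and $t\le T$. Write $\mathbb P^y$ and $\mathbb E^y$ for conditioning on $\lambda_v=y$. Under $\mathbb P^0$, the scores at $v$ are Brownian motions independent of everything else.

For $s\le t$, let $\mathcal G_s$ be generated by the scores at $v$ up to time $s$ and all other scores up to time $t$. Thus $\mathcal G_t=\mathcal F_t$. Define
$$L_s=\exp\sum_{e\ni v}\int_0^s\sigma_{e\setminus v}(r)\Big(\mu_e\,dY_e(r)-\frac{c_e}2\,dr\Big),$$
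$$p_s=\mathbb E^0[L_s\mid\mathcal G_s],\qquad Z_s=\int_0^\infty\mathrm e^{-y}p_{y\wedge s}\,dy .$$
On $\mathcal G_s$ we have $d\mathbb P^y/d\mathbb P^0=p_{y\wedge s}$ and $d\mathbb P/d\mathbb P^0=Z_s$. Averaging the stochastic differential of $L$, as in the Zakai equation [16], gives
$$dp_s=p_s\sum_{e\ni v}\mu_eb_e(s)\,dY_e(s),\qquad dZ_s=\mathrm e^{-s}dp_s,\tag{8}$$
with adapted $b_e\in[0,1]$. Note also that $\mathrm e^{-s}p_s\le Z_s$.

Let $\xi$ be a bounded function of the other failure times and the scores not at $v$, with $\mathbb E[\xi\mid\mathcal G_0]=0$. Put
$$M_s=\mathbb E^0[\xi L_s\mid\mathcal G_s],\qquad N_s=\int_0^\infty\mathrm e^{-y}M_{y\wedge s}\,dy,\qquad\zeta_s=\frac{N_s}{Z_s}=\mathbb E[\xi\mid\mathcal G_s].$$
Then $M_0=N_0=0$, and
$$dN_s=\mathrm e^{-s}dM_s=\sum_{e\ni v}N'_e(s)\,dY_e(s),\qquad N'_e(s)=\mathrm e^{-s}\mu_e\,\mathbb E^0[\xi\,\sigma_{e\setminus v}(s)L_s\mid\mathcal G_s].\tag{9}$$
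In the definitions of $p_s$, $M_s$ and $N'_e(s)$, conditioning on $\mathcal G_t$ gives the same result, because the later increments at $v$ are independent under $\mathbb P^0$.

**Lemma A.1.** For $s\le t$,
$$\mathbb E^0[N_s^2/Z_t]\le8C\,\mathbb E\zeta_t^2,\qquad\mathbb E^0[\langle N\rangle_t/Z_t]\le24CS\,\mathbb E\zeta_t^2 .$$

*Proof.* The ratio $Z_t/Z_s$ is a convex combination, with $\mathcal G_s$-measurable weights, of $1$ and
$$\tilde Z=\int_0^\infty\mathrm e^{-y}\,\frac{p_{(s+y)\wedge t}}{p_s}\,dy .$$
Restricting to $y\le1/C$ and using Jensen's inequality gives
$$\frac1{\tilde Z}\le\mathrm eC^2\int_0^{1/C}\frac{p_s}{p_{(s+y)\wedge t}}\,dy .$$
By (8), the integrand has conditional $\mathbb P^0$-mean at most $\mathrm e^{Cy}\le\mathrm e$. Convexity of the reciprocal now gives
$$\mathbb E^0[Z_s/Z_t\mid\mathcal G_s]\le8C.\tag{10}$$
The first claim follows, since $\mathbb E^0[N_s^2/Z_s]=\mathbb E\zeta_s^2\le\mathbb E\zeta_t^2$.

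Next, $N=Z\zeta$ and $d\langle Z\rangle\le CZ^2ds$, so
$$d\langle N\rangle\le2Z^2\,d\langle\zeta\rangle+2CZ^2\zeta^2\,ds .$$
Since $\zeta$ is a $\mathbb P$-martingale starting at $0$,
$$\mathbb E^0\int_0^t\frac{d\langle N\rangle_s}{Z_s}\le2(1+S)\,\mathbb E\zeta_t^2\le3S\,\mathbb E\zeta_t^2 .$$
Together with (10), this gives the second claim. ∎

Now take $t=T$. The posterior density of $\lambda_v$ on $[0,T)$ given $\mathcal F_T$ is $\psi(s)=\mathrm e^{-s}p_s/Z_T$. Let $X_v=\sup_{s<T}\psi(s)$.

**Lemma A.2.** For every sensor $v$ and every regular vector function $g$,
$$\mathbb E[|g|^2X_v]\lesssim C\log S\,\Big(\mathbb E|g|^2+\sum_{e\ni v}\mathbb E\int_0^T|\partial_{e,s}g|^2ds\Big).$$

*Proof.* Work under $\mathbb P$, conditionally on all failure times and on the scores not at $v$. By (8), $\log p$ is the sum of a martingale with bracket rate at most $C$ and a drift of absolute rate at most $C/2$.

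Fix $z\ge1$ and put $\delta=1/(Cz)$. There are at most $2Sz$ windows $[i\delta,(i+2)\delta]\cap[0,T]$ with $0\le i\delta<T$. In each, the martingale moves more than $1$ from its initial value with probability at most $2\mathrm e^{-z/4}$. If this happens in no window, then $\log p$ oscillates by at most $3$ in each. In that case, for every $s<T$,
$$Z_T\ge\int_s^{s+\delta}\mathrm e^{-y}p_{y\wedge T}\,dy\ge\delta\,\mathrm e^{-4}\,\mathrm e^{-s}p_s .$$
Thus $\mathbb P(X_v>\mathrm e^4Cz)\le4Sz\,\mathrm e^{-z/4}$. It follows that $X'=X_v/(8\mathrm e^4C)$ satisfies $\mathbb E\,\mathrm e^{X'}\lesssim S$.

For scalar $g$, the entropy inequality and Gross's inequality on Wiener space [15] state that
$$\mathbb E[g^2X']\le\operatorname{Ent}(g^2)+\mathbb Eg^2\,\log\mathbb E\,\mathrm e^{X'},\qquad\operatorname{Ent}(g^2)\le2\sum_{e\ni v}\mathbb E\int_0^T(\partial_{e,s}g)^2ds .$$
Sum over the coordinates of $g$ and remove the conditioning. ∎

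We will combine Lemma A.2 with the following bound. Since $\int_0^T\psi^2\le X_v$, Cauchy–Schwarz shows that every nonnegative function $F$ of the scores on $[0,T]$ satisfies
$$\sum_{e\ni v}\mu_e\,\mathbb E\big[\mathbf 1\{\lambda_v<T\}\,F\,|\partial_{e,\lambda_v}x|\big]\le\big(C\,J_v\,\mathbb E[F^2X_v]\big)^{1/2}.\tag{11}$$

### A.3. The conservation law

Set
$$\kappa=\frac1{32\chi T\sqrt C},\qquad a(s)=1-\kappa s .$$
For $v\in e$, define the flow
$$\varphi_{v,e}=\mu_e\,\mathbb E\big[a(\lambda_v)\,\mathbf 1\{\lambda_e=\lambda_v<T\}\;h\cdot\partial_{e,\lambda_v}x\big].$$
By (5), this is the rate at which the loss grows when link $e$ alone experiences the failure of $v$ slightly early. A constant $a$ would correspond to a pure time shift. The slope $\kappa$ adds a small time dilation, which makes each link absorb flow in proportion to $J_e$.

**Lemma A.3 (Links).** For every link $e$,
$$\sum_{v\in e}\varphi_{v,e}\le-\frac\kappa2J_e,\qquad J_e\le c_eT\,\mathbb E|h|^2 .$$

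*Proof.* Give the space of decisions the inner product $\langle z,z'\rangle_H=\mathbb E[z\cdot Hz']$. Its norm dominates the $L^2$ norm. Define the decision $\Gamma(s)$ by
$$\langle\Gamma(s),z\rangle_H=\mu_e\,\mathbb E[\sigma_e(s)\,h\cdot z]\qquad\text{for all decisions }z .$$
Then $\|\Gamma(s)\|_H^2\le c_e\mathbb E|h|^2$. All sensors work at time $0$, so (7) gives $\Gamma(0)=0$.

The law of the scores on $[0,T]$ given $\lambda_e=s$, and their unconditional law, are mixtures of Cameron–Martin shifts of bounded norm. The density of the first with respect to the second is therefore bounded in $L^2$, uniformly in $s$. Hence $\Gamma$ is Lipschitz. If $\pi_e$ is the density of $\lambda_e$, then for almost every $s$,
$$\langle\Gamma'(s),z\rangle_H=-\mu_e\,\pi_e(s)\,\mathbb E[h\cdot z\mid\lambda_e=s].\tag{12}$$

Differentiating (7) by means of (6) gives, for $s<t_j$,
$$\mathbb E[(H\partial_{e,s}x)_j\mid\mathcal F_{t_j}]=\mu_e\,\mathbb E[\sigma_e(s)h_j\mid\mathcal F_{t_j}].$$
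Also $\partial_{e,s}x_j=0$ for $s\ge t_j$. Let $\Pi_i$ be the orthogonal projection, in the inner product above, onto decisions with $z_j=0$ for $j<i$. The two facts say that
$$\partial_{e,s}x=\Pi_i\Gamma(s)\qquad\text{for }t_{i-1}\le s<t_i .$$
This proves the bound on $J_e$.

Put $Q_i(s)=\|\Pi_i\Gamma(s)\|_H^2$ and $Q_{n+1}=0$. The subspaces are nested, so $Q_i\ge Q_{i+1}$. Almost surely exactly one $v\in e$ has $\lambda_v=\lambda_e$. Using (12), integrating by parts, and recalling that $Q_1(0)=0$,
$$\begin{aligned}\sum_{v\in e}\varphi_{v,e}&=-\frac12\sum_{i=1}^n\int_{t_{i-1}}^{t_i}a\,dQ_i\\&=-\frac12\sum_{i=1}^na(t_i)\big(Q_i(t_i)-Q_{i+1}(t_i)\big)-\frac\kappa2\sum_{i=1}^n\int_{t_{i-1}}^{t_i}Q_i\,ds\ \le\ -\frac\kappa2J_e .\qquad∎\end{aligned}$$

**Lemma A.4 (Sensors).** For every $v\ne u$:

1. $\displaystyle\sum_{e\ni v}\varphi_{v,e}\ge U_v/4$.
2. $\displaystyle\sum_{e\ni v}|\varphi_{v,e}|\lesssim\chi C\sqrt S\,(U_v+J_v)$.
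3. $\displaystyle\sum_j\int_0^{t_j}\mathbb E\big(\mathbb E[h_j\sigma_v(s)\mid\mathcal F_{t_j}]\big)^2ds\lesssim\chi^2S\,U_v$.

*Proof.* Put $\eta=x-x^v$ and $h^v=f(\lambda_u)-\nabla\Phi(x^v)$. Then $|h^v-h|\le\chi|\eta|$, and
$$\ell(x)=\ell(x^v)+\rho-h^v\cdot\eta,\qquad0\le\rho\le\tfrac12\chi|\eta|^2,\tag{13}$$
where $\rho=\Phi(x)-\Phi(x^v)-\nabla\Phi(x^v)\cdot\eta$. Strong convexity and (7) give
$$\mathbb E[h^v\cdot\eta]-\mathbb E\rho=\mathbb E\ell(x^v)-\mathbb E\ell(x)\ge U_v/2.\tag{14}$$

For each $j$, apply Section A.2 with $t=t_j$ and $\xi=h^v_j$, and mark the resulting processes by a superscript $j$. This choice is allowed: $\xi$ does not involve $\lambda_v$ because $v\ne u$, and $\mathbb E[\xi\mid\mathcal G_0]=0$ by optimality of $x^v$. By (7), $\zeta^j_{t_j}=\mathbb E[h^v_j-h_j\mid\mathcal F_{t_j}]$. Therefore
$$\sum_j\mathbb E(\zeta^j_{t_j})^2\le\chi^2U_v.\tag{15}$$

*Part 1.* By (5),
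$$\sum_{e\ni v}\varphi_{v,e}=-\int_0^Ta(y)\,\mathrm e^{-y}\,d\big(\mathbb E^y\ell(x)\big).$$
Insert (13). The term $\mathbb E^y\ell(x^v)$ does not depend on $y$. The term $\mathbb E^y\rho$ is nonnegative and is constant for $y\ge T$. Integration by parts shows that it contributes
$$\mathbb E^0\rho-a(T)\mathrm e^{-T}\mathbb E^T\rho-\int_0^T(a(y)+\kappa)\,\mathrm e^{-y}\,\mathbb E^y\rho\,dy\ \ge\ -(1+\kappa)\,\mathbb E\rho .$$
For the last term, $\mathbb E^y[h^v_j\eta_j]=\mathbb E^0[\eta_jM^j_{y\wedge t_j}]$. By (9), it contributes
$$\sum_j\mathbb E^0\Big[\eta_j\int_0^{t_j}a\,dN^j\Big]=\mathbb E[h^v\cdot\eta]+\kappa\sum_j\int_0^{t_j}\mathbb E^0\big[\eta_j(N^j_s-N^j_{t_j})\big]ds .$$
Cauchy–Schwarz with weight $Z^j_{t_j}$, Lemma A.1 and (15) bound the final sum in absolute value by $2T\sqrt{8C}\,\chi U_v$. With (14), we obtain
$$\sum_{e\ni v}\varphi_{v,e}\ge\Big(\frac12-\frac{\kappa\chi}2-2\kappa\chi T\sqrt{8C}\Big)U_v\ge\frac{U_v}4 .$$

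*Part 2.* In the definition of $\varphi_{v,e}$, split $h=(h-h^v)+h^v$. For the first piece, use (11) with $F=\chi|\eta|$, followed by Lemma A.2. Since $\partial_{e,s}\eta=\partial_{e,s}x$ for $e\ni v$, the absolute contributions sum to $O(\chi C\sqrt{\log S}\,(U_v+J_v))$.

By (9), the second piece contributes to $\varphi_{v,e}$ the amount
$$\sum_j\int_0^{t_j}a(s)\,\mathbb E^0\big[(N^j)'_e(s)\,\partial_{e,s}x_j\big]ds .$$
By Cauchy–Schwarz, Lemma A.1 and (15), the absolute values of these amounts sum to at most
$$\Big(J_v\sum_j\mathbb E^0\big[\langle N^j\rangle_{t_j}/Z^j_{t_j}\big]\Big)^{1/2}\lesssim\chi\sqrt{CS\,U_vJ_v}.$$

*Part 3.* The piece $h-h^v$ contributes $O(\chi^2TU_v)$. For $h^v$, put $I_j(s)=\int_0^s\mathrm e^{-y}M^j_y\,dy$. Bayes' formula gives
$$\mathbb E[h^v_j\sigma_v(s)\mid\mathcal F_{t_j}]=\frac{N^j_{t_j}-I_j(s)}{Z^j_{t_j}} .$$
Since $I_j+I_j'=N^j$, we have $I_j(s)=\int_0^s\mathrm e^{-(s-r)}N^j_r\,dr$. By Lemma A.1, the displayed variable has second moment at most $32C\,\mathbb E(\zeta^j_{t_j})^2$. Integrate over $s$, sum over $j$, and use (15). ∎

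**Lemma A.5 (Source).** $\displaystyle\sum_{e\ni u}|\varphi_{u,e}|\lesssim\chi^3S^3B^2$.

*Proof.* Let $x^*\in\mathbb R^n$ minimize $\Phi$. By strong convexity and (7),
$$\mathbb E|x-x^*|^2\le\mathbb E[\nabla\Phi(x)\cdot(x-x^*)]=\mathbb E[f(\lambda_u)\cdot(x-x^*)].$$
Hence $\mathbb E|x-x^*|^2\le B^2$. We have $|h|\le F:=B+\chi|x-x^*|$, so Lemma A.3 gives $J_u\le4\chi^2SB^2$. Lemma A.2 then gives $\mathbb E[F^2X_u]\lesssim\chi^4CS(\log S)B^2$. Apply (11). ∎

### A.4. Exponential decay

For $\theta\in[0,1]$, let $G^\theta$ be $G_k^+$ with the strength of each added loop multiplied by $\theta$. Each $G^\theta$ satisfies (2). Moreover, $R(G^0)=R(G_k)$ and $G^1=G_k^+$.

*Step 1: distant sensors have little influence.* Fix $\theta$ and apply the lemmas to $G^\theta$. Take $\gamma=c/(\chi^2S^2)$, with $c$ a small absolute constant. Since $\gamma\chi C\sqrt S\le32c\kappa$, Lemma A.4(2) lets us choose $c$ so that
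$$(\mathrm e^\gamma-1)\sum_{e\ni v}|\varphi_{v,e}|\le\frac\kappa4(U_v+J_v)\qquad(v\ne u).$$
Put $w_v=\mathrm e^{\gamma\operatorname{dist}(u,v)}$ and $w_e=\max_{v\in e}w_v$. Then $w_v\le w_e\le\mathrm e^\gamma w_v$ for $v\in e$.

Sum $w_e\varphi_{v,e}$ first by links and then by sensors. Lemmas A.3 and A.4(1) give
$$-\frac\kappa2\sum_ew_eJ_e\ \ge\ \sum_e\sum_{v\in e}w_e\varphi_{v,e}\ \ge\ \sum_{v\ne u}w_v\Big(\frac{U_v}4-\frac\kappa4(U_v+J_v)\Big)-\mathrm e^\gamma\sum_{e\ni u}|\varphi_{u,e}| .$$
Each link has at most two endpoints, so $\sum_vw_vJ_v\le2\sum_ew_eJ_e$, and the $J$ terms drop out. By Lemma A.5, $\sum_{v\ne u}w_vU_v\lesssim\chi^3S^3B^2$. In particular,
$$\sum_{v:\ \operatorname{dist}(u,v)=k}U_v\lesssim\chi^3S^3B^2\,\mathrm e^{-\gamma k},\qquad\text{uniformly in }\theta.\tag{16}$$

*Step 2: switching on the boundary.* Let $E^+$ be the set of added loops, and let $v(e)$ be the sensor carrying $e\in E^+$. It lies at distance $k\ge1$ from $u$.

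By Gaussian sufficiency, $G^{\theta+\delta}$ is equivalent at every time to $G^\theta$ together with an independent loop of strength $\delta c_e$ for each $e\in E^+$. Let $\mathcal F'_t$ be this larger filtration, and let $x$ and $h$ refer to $G^\theta$. Every $\mathcal F'$-decision $x'$ satisfies
$$\ell(x')\ge\ell(x)-h\cdot(x'-x)+\tfrac12|x'-x|^2 .$$
Minimizing the expectation of the right side gives
$$R(G^\theta)-R(G^{\theta+\delta})\le\frac12\sum_j\mathbb E\big(\mathbb E[h_j\mid\mathcal F'_{t_j}]\big)^2 .$$

Relative to pure noise $W'$, the likelihood ratio of the extra loops up to time $t_j$ is
$$1+\sqrt\delta\sum_{e\in E^+}\mu_e\int_0^{t_j}\sigma_{v(e)}\,dW'_e+O(\delta)$$
in every $L^q$, and it has bounded negative moments. Bayes' formula, (7) and the Itô isometry therefore give
$$\mathbb E\big(\mathbb E[h_j\mid\mathcal F'_{t_j}]\big)^2=\delta\sum_{e\in E^+}c_e\int_0^{t_j}\mathbb E\big(\mathbb E[h_j\sigma_{v(e)}(s)\mid\mathcal F_{t_j}]\big)^2ds+O(\delta^{3/2}).$$
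The error constant may depend on the network and the loss. It is uniform in $\theta$, because the bounds of Section A.1 are.

By Lemma A.4(3), (2) and (16),
$$R(G^\theta)-R(G^{\theta+\delta})\lesssim\delta\,\chi^5S^5B^2\,\mathrm e^{-\gamma k}+O(\delta^{3/2}).$$
Sum over $1/\delta$ equal steps from $\theta=0$ to $\theta=1$, and let $\delta\to0$. This proves Theorem 4.4. ∎

## Appendix B. Proof of Corollary 4.3

Let $b\le C$ be the total strength of the self loops at $u$. Put $I=1+b/2$ and $m=\log(1/\alpha)/I$. We show that $D_\infty(\alpha)$ and $D_0(\alpha)$ are both $(1+o(1))m$ as $\alpha\to0$, uniformly over networks satisfying (2). For a fixed discrete-time network, this is the form of the limit in [3].

*Lower bound.* Reveal all failure times except $\lambda_u$. Fix $\delta\in(0,1)$ and put $r=(1-\delta)m$. Consider the scores up to time $y+r$. Given $\lambda_u=y$ and the other failure times, their log-likelihood ratio against $\lambda_u>y+r$ is $N(Q/2,Q)$, where
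$$Q\le br+Q',\qquad Q'=\sum_{e=\{u,w\},\,w\ne u}c_e\lambda_w,\qquad\mathbb EQ'\le C .$$
By Markov's inequality, this ratio exceeds $z=br/2+\delta m/2$ with probability $o(1)$, uniformly in $y$ and the network.

If $\mathrm{PFA}(\nu)\le\alpha$, then $\mathbb P(\nu\le y+r\mid\lambda_u>y+r)\le\alpha\,\mathrm e^{y+r}$. A change of measure gives
$$\mathbb P(\nu\le y+r\mid\lambda_u=y)\le\alpha\,\mathrm e^{y+r+z}+o(1)\le\mathrm e^{y-\delta m/2}+o(1).$$
Integrating over $y\le\delta m/4$ yields $D(\nu)\ge(1-\delta-o(1))m$.

*Upper bound.* Use only the loops at $u$, and stop when the posterior odds of failure reach $1/\alpha$. This is Shiryaev's rule [5], and its PFA is at most $\alpha$.

Let $\Xi(s)$ be $s$ plus the log-likelihood ratio of failed against working, accumulated on $[\lambda_u,\lambda_u+s]$. It is a Brownian motion with drift $I$ and variance rate $b$. For $s\ge1$, the odds at time $\lambda_u+s$ are at least
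$$\int_0^1\mathrm e^{\Xi(s)-\Xi(y)}dy\ge\exp\Big(\Xi(s)-\int_0^1\Xi(y)\,dy\Big).$$
The negative part of $\Xi(1)-\int_0^1\Xi$ has mean at most $\sqrt C$. A Brownian motion with drift $I$ takes mean time $z/I$ to rise by $z$. The delay is therefore at most $m+1+\sqrt C$.

It follows that $D_0(\alpha)\le(1+\varepsilon)D_\infty(\alpha)$ for all $\alpha\le\alpha_0$, where $\alpha_0\in(0,\frac12]$ depends only on $C$ and $\varepsilon$. For larger $\alpha$, apply Theorem 4.2 with $k=\lceil(C/(\alpha_0\varepsilon))^A\rceil$. ∎
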